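# A Short Proof of Linear Convergence of Iterative Scaling and Coordinate Descent for Regularized Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative scaling (IS) and coordinate descent (CD) train maximum entropy (Maxent) models by solving one-variable sub-problems. Huang, Hsieh, Chang and Lin showed that CD and three IS methods converge linearly on the L2-regularized problem, provided that the sub-problems are solved exactly and, for IS, the features are nonnegative. This paper gives a short, self-contained proof of their theorem. It rests on one observation: after an iteration of any of the four methods, every optimality equation holds up to a multiplicative factor controlled by the step length. No curvature upper bounds or Lipschitz constants are needed. For nonnegative features, the proof also gives an explicit rate in which the number of features does not appear.

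## 1 Introduction

Maxent is a standard model in natural language processing. Given a context $x$, it assigns to a label $y$ the probability

$$P_w(y|x)=\frac{S_w(x,y)}{T_w(x)},\qquad S_w(x,y)=e^{w\cdot f(x,y)},\qquad T_w(x)=\sum_y S_w(x,y). \tag{1}$$

Here $f=(f_1,\dots,f_n)$ is the feature vector, $w\in\mathbb R^n$, and $x,y$ range over finite sets. For an empirical distribution $\tilde P(x,y)$ and a parameter $\sigma>0$, training minimizes

$$L(w)=-\sum_{x,y}\tilde P(x,y)\log P_w(y|x)+\frac{\|w\|^2}{2\sigma^2}. \tag{2}$$

The first term is convex and nonnegative, so $L$ has a unique minimizer $w^*$.

Classical training methods include generalized iterative scaling (GIS; Darroch and Ratcliff, 1972), improved iterative scaling (IIS; Della Pietra et al., 1997), and sequential conditional GIS (SCGIS; Goodman, 2002). Huang et al. (2009) put these methods and CD in one framework. Their Theorem 1 states that all four converge linearly, and the proof appears in the journal version (Huang et al., 2010).

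This paper gives a simpler proof. Section 2 recalls the methods and states the theorem. Section 3 compares the argument with earlier ones and then gives it in full.

**Notation.** The norm is Euclidean, and $e_t$ is the $t$-th unit vector. Write $\tilde P(x)=\sum_y\tilde P(x,y)$ and

$$\tilde P(h)=\sum_{x,y}\tilde P(x,y)h(x,y),\qquad E_w[h]=\sum_{x,y}\tilde P(x)P_w(y|x)h(x,y).$$

## 2 A Common Form for IS and CD Methods

### 2.1 The Framework

The framework is that of Huang et al. (2009). By (1) and (2), a step $z$ from a point $v$ changes the objective by

$$L(v+z)-L(v)=\sum_x\tilde P(x)\log\sum_yP_v(y|x)e^{z\cdot f(x,y)}+\sum_tQ_t(z_t), \tag{3}$$

where

$$Q_t(z_t)=\frac{2v_tz_t+z_t^2}{2\sigma^2}-z_t\tilde P(f_t).$$

For each $t$, a method builds a one-variable function $A_t$ at the current point $v$ and adds its minimizer $\bar z_t$ to the $t$-th weight. An *iteration* updates every weight once, so $w^{k+1}=w^k+\bar z$.

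**Sequential update.** The weights change one at a time, and $A_t$ is built at $v=w^k+\sum_{j<t}\bar z_je_j$.

**Parallel update.** The weights change together, and every $A_t$ is built at $v=w^k$.

### 2.2 The Four Methods

CD is sequential and uses

$$A_t(z_t)=L(v+z_te_t)-L(v).$$

The three IS methods require nonnegative features. They use

$$A_t(z_t)=E_v\!\left[\frac{f_t}{m_t}\,(e^{z_tm_t}-1)\right]+Q_t(z_t), \tag{4}$$

with $m_t$ as in Table 1. Wherever $m_t=0$, also $f_t=0$, and $f_t/m_t$ is read as $0$.

| Method | Update | $m_t(x,y)$ |
|---|---|---|
| GIS | parallel | $\max_{x',y'}\sum_j f_j(x',y')$ |
| IIS | parallel | $\sum_j f_j(x,y)$ |
| SCGIS | sequential | $\max_{x',y'} f_t(x',y')$ |

*Table 1: The three IS methods.*

**Theorem 1.** *Run GIS, IIS or SCGIS with nonnegative features, or CD with arbitrary real features. Start from any $w^0$ and minimize every sub-problem exactly. Then there is $\mu\in(0,1)$ such that*

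$$L(w^{k+1})-L(w^*)\le(1-\mu)\bigl(L(w^k)-L(w^*)\bigr)\qquad\text{for all }k\ge0.$$

*If the features are nonnegative and $F>0$ satisfies $\sum_tf_t(x,y)\le F$ for all $x,y$, then for all four methods one can take*

$$\mu=\frac1{1+C},\qquad C=9\sigma^2F^2\Bigl(2\sigma F+\sqrt{2L(w^0)}\Bigr)^2. \tag{5}$$

The first assertion is the theorem of Huang et al. Formula (5) is a by-product of the proof below.

## 3 Comparison and a New Proof

### 3.1 Comparison with Earlier Proofs

The standard plan, as in Luo and Tseng (1993), compares the squared step length with both the decrease in $L$ and the remaining gap. The first comparison is easy here. The work lies in the second, which amounts to bounding the gradient by the step.

The closest earlier proof is that of Huang et al. (2010). As I recall it, it follows this plan and obtains the gradient bound from second-derivative bounds on a bounded set.

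Later general analyses also rely on smoothness. Mairal (2013) gives a short proof for parallel updates when the approximation error has a Lipschitz gradient. Li et al. (2018) treat cyclic CD under Lipschitz assumptions on the gradient. Hong et al. (2014) treat cyclic minimization of upper bounds through an error bound. The functions (4) grow exponentially, so their derivatives are not globally Lipschitz. To cover all four methods by the smoothness route, one therefore has to:

1. confine the steps and the intermediate points to a compact set;
2. bound the curvature of the sub-problems on that set;
3. identify $A_t'(0)$ with a partial derivative of $L$ at $v$;
4. for sequential updates, carry these partial derivatives to a common point, using a Lipschitz constant for $\nabla L$.

The proof below keeps the standard plan but replaces these four tasks by one termwise comparison of two nonnegative sums, inequality (9). Using an upper bound in place of $L$ and using weights that are not yet fully updated have the same effect: each multiplies the terms of an expectation by a bounded factor.

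The other ingredients are known. The upper bound in Step 1 is the usual derivation of IS (Della Pietra et al., 1997; Huang et al., 2009). For IIS, equation (8) is the update of Chen and Rosenfeld (2000). Inequality (11) is that of Polyak (1963). All three are derived below for completeness. Multiplicative stability under changes of the weights is also a familiar idea, applied to second derivatives of the logistic loss by Bach (2010) and by Axiotis and Sviridenko (2023).

### 3.2 Proof of Theorem 1

Adding a constant to a feature changes neither $P_w$ nor $L$, so it does not change the CD iterates. We may therefore assume $f_t\ge0$ for all four methods. Choose $F$ as in the theorem, and note that $0\le m_t\le F$. Fix $k$ and put

$$w=w^{k+1},\qquad \bar z=w^{k+1}-w^k,\qquad \Delta=L(w^k)-L(w^{k+1}).$$

**Step 1: The objective decreases.** Let $B$ be a set of indices updated together from $v$. Thus $B$ is a single index for a sequential method and $\{1,\dots,n\}$ for a parallel one. For each IS method, Table 1 gives $\sum_{t\in B}f_t/m_t\le1$. Jensen's inequality, with the remaining weight placed at $0$, yields

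$$e^{\sum_{t\in B}\bar z_tf_t}-1\le\sum_{t\in B}\frac{f_t}{m_t}(e^{\bar z_tm_t}-1).$$

Applying $\log\alpha\le\alpha-1$ in (3), we see that the update changes $L$ by at most $\sum_{t\in B}A_t(\bar z_t)$. For CD this holds by definition.

In all four cases, $A_t$ is a convex function plus $z_t^2/(2\sigma^2)$. Since $A_t'(\bar z_t)=0$, we have $0=A_t(0)\ge A_t(\bar z_t)+\bar z_t^2/(2\sigma^2)$. Summing over the iteration gives

$$\|\bar z\|^2\le2\sigma^2\Delta. \tag{6}$$

In particular, $L$ never increases. The first term of (2) is nonnegative, so

$$\|w\|^2\le2\sigma^2L(w^0). \tag{7}$$

**Step 2: The optimality equations hold up to a factor.** Define

$$a_t=E_w[f_t],\qquad b_t=\tilde P(f_t)-w_t/\sigma^2.$$

The optimality equations for $L$ are $a_t=b_t$. What the method solves is $A_t'(\bar z_t)=0$. Since $Q_t'(\bar z_t)=-b_t$, this reads

$$b_t=E_v\bigl[f_te^{\bar z_tm_t}\bigr]\quad\text{(IS)},\qquad\qquad b_t=E_{v+\bar z_te_t}[f_t]\quad\text{(CD)}. \tag{8}$$

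Let $u$ be $v$ for IS and $v+\bar z_te_t$ for CD. Each coordinate $u_j-w_j$ is $0$ or $-\bar z_j$, so $|(u-w)\cdot f|\le F\|\bar z\|$. Hence $S_u/S_w$ lies between $e^{-F\|\bar z\|}$ and $e^{F\|\bar z\|}$. Summing over $y$ gives the same bounds for $T_u/T_w$, and they also hold for $e^{\bar z_tm_t}$. Comparing the sum (8) with the sum $a_t$ term by term, we obtain

$$e^{-r}a_t\le b_t\le e^{r}a_t,\qquad r=3F\|\bar z\|. \tag{9}$$

Therefore

$$|a_t-b_t|\le(1-e^{-r})\max(a_t,b_t)\le r\,(a_t+b_t).$$

The vectors $a$ and $(\tilde P(f_t))_t$ have nonnegative entries summing to at most $F$, so each has norm at most $F$. With (7), this gives

$$\|a-b\|\le r\|a+b\|\le3F\|\bar z\|\Bigl(2F+\sqrt{2L(w^0)}/\sigma\Bigr). \tag{10}$$

**Step 3: The gap contracts.** Apply (3) at $w$ with the step $d=w^*-w$. Concavity of the logarithm and completing the square give

$$L(w^*)-L(w)\ge(a-b)\cdot d+\frac{\|d\|^2}{2\sigma^2}\ge-\frac{\sigma^2}{2}\|a-b\|^2. \tag{11}$$

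By (11), (10) and (6), we have $L(w)-L(w^*)\le C\Delta$, with $C>0$ as in (5). Adding $C\bigl(L(w)-L(w^*)\bigr)$ to both sides gives

$$(1+C)\bigl(L(w^{k+1})-L(w^*)\bigr)\le C\bigl(L(w^k)-L(w^*)\bigr).$$

This is the theorem, with $\mu=1/(1+C)$. ∎

### 3.3 Dependence on the Starting Point

Assume nonnegative features. For the usual start $w^0=0$, we have $L(w^0)=\log|Y|$, where $|Y|$ is the number of labels. The rate (5) then depends only on $\sigma F$ and $|Y|$.

For CD, one rate also works for all starting points. Equation (8) gives $0\le b_t\le F$, so $\|a+b\|\le(1+\sqrt n)F$. Using this in (10) gives $C=9\sigma^4F^4(1+\sqrt n)^2$.

For the three IS methods, dependence on $w^0$ cannot be removed in general. Take $n=1$, $f_1\equiv1$ and $\sigma=1$, so that $L(w)=\log|Y|+w^2/2$. From $w^0=-R<0$, each method takes the step $\bar z$ that solves $e^{\bar z}+\bar z=1+R$. Hence $0<\bar z<\log(1+R)$, and

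$$\frac{L(w^1)-L(w^*)}{L(w^0)-L(w^*)}=\Bigl(1-\frac{\bar z}{R}\Bigr)^2\longrightarrow1\qquad(R\to\infty).$$

## 4 Conclusions

For L2-regularized Maxent with nonnegative features, an exact iteration of GIS, IIS, SCGIS or CD satisfies the optimality equations up to the factor $e^{3F\|\bar z\|}$. This fact and elementary convexity prove the linear convergence theorem of Huang et al., with one explicit rate for all four methods. For CD, shifting the features removes the sign condition.
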